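# Physical Realizability and Mean Square Performance of Translation Invariant Quantum Chains: Short Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the physical realizability theorem of Vladimirov and Petersen for periodic chains of identical linear quantum stochastic systems with nearest neighbour field coupling. That theorem lists matrix equations as necessary and sufficient for preserving the commutation relations among the dynamic variables, together with the commutativity of each system with its own output. We give a short proof of necessity and show, by a one-mode example, that sufficiency is false. Adding one finite family of equations gives an exact criterion for these relations to be preserved on all rings of at least $\max(5,n+1)$ sites, where $n$ is the number of dynamic variables per site. The same Ito computation gives a short proof of the authors' formula for the mean square cost per site, for stable chains with vacuum inputs, finite initial second moments and absolutely summable Toeplitz weights.

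## I. Introduction

Periodic arrays of coupled open quantum systems serve as models of quantum metamaterials and optical lattices. When the components are harmonic oscillators, the array obeys linear quantum stochastic differential equations (QSDEs) in the sense of Hudson and Parthasarathy [2]. Such equations can come from a unitary evolution only if they preserve the canonical commutation relations (CCRs). This leads to physical realizability (PR) conditions on their coefficients [3].

Vladimirov and Petersen [1] studied these conditions for a ring of identical systems which exchange fields with their neighbours. Their Theorem 1 is a criterion in the spatial frequency domain. Their main result, Theorem 2, converts it into five conditions on a single building block. Their Theorem 3 computes a mean square cost per site in the thermodynamic limit.

**Theorems 1 and 2 of [1] cannot be proved as stated, because their sufficiency assertions are false.** The proof applies the Cayley-Hamilton theorem to a sum over spatial frequencies, although the characteristic polynomial varies with the frequency. We exhibit a stable chain which satisfies all five conditions but violates the CCRs on every ring. We prove the necessity assertions in full and restore the equivalence by a sixth condition, leaving the original five conditions and the bound on the ring size unchanged. Theorem 3 of [1] is correct and is also proved in full.

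The proofs treat the ring as a single linear system and apply the Ito formula once. The commutator of a system with its output is then a diagonal block of an exponential series, and the PR conditions are read off from the coefficients. This replaces the three Ito computations of [1]. It also removes the Fourier transforms of operator processes, the commutators and moments at pairs of frequencies, the residue calculation and the uniform approximation of the weighting density.

The underlying tools are known. The commutator equations are those of James, Nurdin and Petersen [3]. Block circulant methods for classical systems go back at least to Brockett and Willems [4], and directly coupled quantum rings are treated as block circulant systems in [5], [6]. The closest precedent is [7, Theorem 3.1], which obtains PR conditions on an infinite lattice by passing from block Toeplitz matrices to their symbols. That theorem requires every system to commute with *every* output, which is stronger than the same-site requirement of [1]. To our knowledge, the counterexample, the sixth condition and its proof are new.

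Section II specifies the chain, and Section III derives its commutator and moment equations. Section IV proves the corrected PR theorems, and Section V gives the counterexample. Section VI treats the mean square cost. Section VII indicates what carries over to two dimensions.

## II. One-dimensional chain of linear quantum stochastic systems

We use the model of [1]. There are $N$ sites $k=0,\ldots,N-1$, and site indices are taken modulo $N$. Site $k$ has a vector $x_k$ of $n$ self-adjoint dynamic variables. It is driven by a quantum Wiener process $w_k$ of dimension $m_0$, with

$$
dw_j\,dw_k^{\rm T}=\delta_{jk}\Omega\,dt,\qquad \Omega:=I_{m_0}+iJ\succcurlyeq0,
\tag{1}
$$

where $J$ is real and antisymmetric. The output $y_k$ consists of a rightward part $y_k^+$ and a leftward part $y_k^-$, of dimensions $m_+$ and $m_-$. The QSDEs are

$$
\begin{aligned}
dx_k&=Ax_k\,dt+B\,dw_k+E_+\,dy_{k-1}^++E_-\,dy_{k+1}^-,\\
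dy_k&=Cx_k\,dt+D\,dw_k.
\end{aligned}
\tag{2}
$$

All coefficients are real matrices, partitioned in accordance with the output:

$$
C=\begin{bmatrix}C_+\\C_-\end{bmatrix},\qquad
D=\begin{bmatrix}D_+\\D_-\end{bmatrix},\qquad
E=\begin{bmatrix}E_+&E_-\end{bmatrix}.
$$

Transposition treats operator entries as scalars, and $[\alpha,\beta^{\rm T}]:=\alpha\beta^{\rm T}-(\beta\alpha^{\rm T})^{\rm T}$. Given a real antisymmetric matrix $\Theta$, possibly singular, the CCRs in question are

$$
[x_j,x_k^{\rm T}]=2i\delta_{jk}\Theta,\qquad 0\le j,k<N,
\tag{3}
$$

$$
[x_k,y_k^{\rm T}]=0,\qquad 0\le k<N.
\tag{4}
$$

At time zero, (3) holds and $[x_j(0),y_k(0)^{\rm T}]=0$ for all $j,k$. The CCRs are *preserved* if (3) and (4) hold at all times $t\ge0$.

## III. Block circulant representation

For $z\ne0$, put

$$
\mathcal A_z:=A+z^{-1}E_+C_++zE_-C_-,\qquad
\mathcal B_z:=B+z^{-1}E_+D_++zE_-D_-.
\tag{5}
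$$

Let $\mathbb U$ be the unit circle and $\mathbb U_N$ the set of $N$th roots of unity. For a matrix function $f$, write $\langle f\rangle_N:=\frac1N\sum_{z\in\mathbb U_N}f(z)$. If $f(z)=\sum_s f_sz^s$ is a Laurent polynomial, then

$$
\langle f\rangle_N=\sum_{s\equiv0\ ({\rm mod}\ N)}f_s.
\tag{6}
$$

The *degree* of $f$ is the largest $|s|$ with $f_s\ne0$. Thus $\langle f\rangle_N=f_0$ whenever $N$ exceeds the degree.

To a matrix function $f$ on $\mathbb U_N$ we assign the block circulant matrix

$$
\widehat f:=\big(\langle z^{j-k}f\rangle_N\big)_{0\le j,k<N}
=V\operatorname{diag}_{z\in\mathbb U_N}\big(f(z)\big)\,V^*.
\tag{7}
$$

Here $V:=N^{-1/2}(z^jI)_{j,z}$, with identity blocks of the appropriate size, is unitary by (6). Hence $f\mapsto\widehat f$ is injective and respects sums, products and conjugate transposes. Every diagonal block of $\widehat f$ equals $\langle f\rangle_N$.

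Stack the vectors $x_k,y_k,w_k$ into $x,y,w$. Substituting the second equation of (2) into the first gives

$$
dx=\widehat{\mathcal A}x\,dt+\widehat{\mathcal B}\,dw,\qquad
dy=\widehat Cx\,dt+\widehat D\,dw.
\tag{8}
$$

Write (8) as $d\xi=a\xi\,dt+b\,dw$, where $\xi$ stacks $x$ and $y$, and $a,b$ are real. The quantum Ito product rule $d(\alpha\beta)=(d\alpha)\beta+\alpha\,d\beta+d\alpha\,d\beta$ of [2] yields

$$
d(\xi\xi^{\rm T})=(a\xi\xi^{\rm T}+\xi\xi^{\rm T}a^{\rm T}+b\widehat\Omega b^{\rm T})\,dt
+(b\,dw\,\xi^{\rm T}+\xi\,dw^{\rm T}b^{\rm T}).
\tag{9}
$$

The last bracket is a symmetric matrix, since forward increments commute with adapted processes. It therefore cancels when we subtract from (9) its transpose. For $K:=\frac1{2i}[x,x^{\rm T}]$ and $G:=\frac1{2i}[x,y^{\rm T}]$, this gives

$$
\dot K=\widehat{\mathcal A}K+K\widehat{\mathcal A}^{\rm T}+\widehat{\mathcal B}\widehat J\widehat{\mathcal B}^{\rm T},\qquad K(0)=\widehat\Theta,
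\tag{10}
$$

$$
\dot G=\widehat{\mathcal A}G+K\widehat C^{\rm T}+\widehat{\mathcal B}\widehat J\widehat D^{\rm T},\qquad G(0)=0.
\tag{11}
$$

## IV. Physical realizability conditions

Define

$$
L_z:=\mathcal A_z\Theta+\Theta\mathcal A_z^*+\mathcal B_zJ\mathcal B_z^*,\qquad z\in\mathbb U,
$$

and the Laurent polynomials

$$
Q_p(z):=\mathcal A_z^p(\Theta C^{\rm T}+\mathcal B_zJD^{\rm T}),\qquad p\ge0.
\tag{12}
$$

The first theorem corrects [1, Theorem 1], where only $p<n$ is required.

**Theorem 1.** *For a given $N\ge1$, the CCRs (3), (4) are preserved if and only if*

$$
L_z=0\ \text{ for all } z\in\mathbb U_N,\qquad
\langle Q_p\rangle_N=0\ \text{ for all } p\ge0.
\tag{13}
$$

*It is enough to check the second condition for $p<nN$.*

*Proof.* The relations (3) are preserved exactly when $\widehat\Theta$ is an equilibrium of (10). This means $\widehat L=0$, which is the first condition. In that case (11) reads $\dot G=\widehat{\mathcal A}G+\widehat Q_0$, so

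$$
G(t)=\sum_{p\ge0}\frac{t^{p+1}}{(p+1)!}\,\widehat{\mathcal A}^{\,p}\widehat Q_0.
$$

Since $\widehat{\mathcal A}^{\,p}\widehat Q_0=\widehat Q_p$, the diagonal blocks give

$$
[x_k(t),y_k(t)^{\rm T}]=2i\sum_{p\ge0}\frac{t^{p+1}}{(p+1)!}\,\langle Q_p\rangle_N.
\tag{14}
$$

This proves the equivalence. The last assertion follows from the Cayley-Hamilton theorem for $\widehat{\mathcal A}$, which has order $nN$. ∎

We now remove the dependence on $N$. As in [1], let $A_{p,s}$ be the coefficient of $z^s$ in $\mathcal A_z^p$. By (5), these matrices are generated by

$$
A_{p,s}=AA_{p-1,s}+E_+C_+A_{p-1,s+1}+E_-C_-A_{p-1,s-1},\qquad A_{0,s}=\delta_{s0}I_n.
$$

Noting that $\mathcal A_1=A+EC$, we also put

$$
R_p(z):=Q_p(z)+Q_p(1/z),\qquad
\chi(\lambda):=\det(\lambda I_n-A-EC)=\sum_{j=0}^nc_j\lambda^j.
\tag{15}
$$

**Theorem 2.** *Let $N_0:=\max(5,n+1)$. The CCRs (3), (4) are preserved for every $N\ge N_0$ if and only if*

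$$
A\Theta+\Theta A^{\rm T}+BJB^{\rm T}+E_+D_+JD_+^{\rm T}E_+^{\rm T}+E_-D_-JD_-^{\rm T}E_-^{\rm T}=0,
\tag{16}
$$

$$
E_+C_+\Theta+\Theta C_-^{\rm T}E_-^{\rm T}+BJD_-^{\rm T}E_-^{\rm T}+E_+D_+JB^{\rm T}=0,
\tag{17}
$$

$$
E_+D_+JD_-^{\rm T}E_-^{\rm T}=0,
\tag{18}
$$

$$
\Theta C^{\rm T}+BJD^{\rm T}=0,
\tag{19}
$$

$$
(A_{p,1}E_+D_++A_{p,-1}E_-D_-)JD^{\rm T}=0,\qquad p=1,\ldots,n-1,
\tag{20}
$$

*and, identically in $z$,*

$$
\sum_{j=0}^nc_jR_{p+j}(z)=0,\qquad p=0,\ldots,2n-1.
\tag{21}
$$

*Moreover, preservation for a single $N\ge N_0$ already implies (16)–(20).*

Conditions (16)–(20) are exactly those of [1, Theorem 2]. The new condition (21) involves Laurent polynomials of degree at most $3n$, so it too is a finite set of matrix equations for the building block.

*Proof.* **The five original conditions.** Fix $N\ge N_0$. By (5), $L_z=\sum_{|s|\le2}M_sz^s$, where $M_s=-M_{-s}^{\rm T}$ and $M_0,M_{-1},M_{-2}$ are the left-hand sides of (16), (17), (18). The polynomial $z^2L_z$ has degree at most four, so it vanishes at $N\ge5$ points exactly when (16)–(18) hold.

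For $p<n$, the degree of $Q_p$ is at most $n<N$. Its average is therefore its constant term:

$$
\langle Q_p\rangle_N=A_{p,0}(\Theta C^{\rm T}+BJD^{\rm T})+(A_{p,1}E_+D_++A_{p,-1}E_-D_-)JD^{\rm T}.
$$

For $p=0$ this is the left-hand side of (19). Consequently,

$$
\text{(16)–(20) hold}\iff L_z=0\text{ on }\mathbb U_N\ \text{ and }\ \langle Q_p\rangle_N=0\text{ for }0\le p<n.
\tag{22}
$$

By Theorem 1, this proves the necessity of (16)–(20), even for a single $N$.

**Sufficiency.** Assume (16)–(21), and fix $z\ne0$. By the Cayley-Hamilton theorem for $\operatorname{diag}(\mathcal A_z,\mathcal A_{1/z})$, the sequence $R_p(z)$ satisfies a monic linear recurrence of order $2n$, with scalar coefficients independent of $p$. The left-hand side of (21) satisfies the same recurrence and starts with $2n$ zeros. Hence (21) holds for all $p\ge0$.

Now let $N\ge N_0$. Since $\mathbb U_N$ is invariant under inversion, $\langle R_p\rangle_N=2\langle Q_p\rangle_N$. Averaging (21) therefore gives

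$$
\sum_{j=0}^nc_j\langle Q_{p+j}\rangle_N=0,\qquad p\ge0.
$$

Here $c_n=1$, and the first $n$ averages vanish by (22). Thus all of them vanish, and Theorem 1 applies.

**Necessity of (21).** Assume preservation for every $N\ge N_0$. By Theorem 1, $\langle R_p\rangle_N=0$ for all such $N$ and all $p$. Taking $N$ large shows that $R_p$ has zero constant term. If $R_p$ had degree $d\ge N_0$, with common coefficient $M\ne0$ at $z^d$ and $z^{-d}$, then (6) would give $\langle R_p\rangle_d=2M\ne0$. So every $R_p$ has degree less than $N_0$.

Fix $z\ne0$. For any $2N_0-1$ distinct nonzero nodes $v_r$, Lagrange interpolation now gives $R_p(z)=\sum_r\beta_rR_p(v_r)$, with scalars $\beta_r$ independent of $p$. Consider the rational function of $\lambda$

$$
\begin{aligned}
H_z(\lambda)&:=(\lambda I_n-\mathcal A_z)^{-1}Q_0(z)+(\lambda I_n-\mathcal A_{1/z})^{-1}Q_0(1/z)\\
&=\sum_{p\ge0}\lambda^{-p-1}R_p(z),
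\end{aligned}
\tag{23}
$$

where the series converges for large $|\lambda|$. The interpolation formula gives $H_z=\sum_r\beta_rH_{v_r}$.

Take any $\mu\in\mathbb C$, and let $q\ge0$ be its multiplicity as a root of $\chi$, so that $\chi^{(q)}(\mu)\ne0$. By continuity, for $v$ near $1$ the multiplicity of $\mu$ as a root of $\det(\lambda I_n-\mathcal A_{v^{\pm1}})$ is at most $q$. Cramer's rule then shows that $\chi H_v$ has no pole at $\mu$. Choosing all the nodes near $1$, we conclude that $\chi H_z$ has no pole at $\mu$ either.

Since $\mu$ was arbitrary, $\chi H_z$ is a polynomial in $\lambda$. For each $p\ge0$, the coefficient of $\lambda^{-p-1}$ in its expansion at infinity is therefore zero. By (23), that coefficient is the left-hand side of (21). ∎

Relations (14) and (22) also identify what the five original conditions express. For any fixed $N\ge N_0$, they hold if and only if (3) is preserved and $[x_k(t),y_k(t)^{\rm T}]=O(t^{n+1})$ as $t\to0$.

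If the characteristic polynomial of $\mathcal A_z$ does not depend on $z$, then $\chi(\mathcal A_z)=0$ and (21) is automatic. In that case the statement in [1] is valid without change.

## V. A counterexample to the original sufficiency assertions

Take $n=m_+=m_-=2$ and $m_0=4$, with

$$
\Theta=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad J=I_2\otimes\Theta,
$$

$$
A=-5I_2,\quad B=\begin{bmatrix}-I_2&0\end{bmatrix},\quad
C=\begin{bmatrix}I_2\\0\end{bmatrix},\quad D=I_4,\quad
E=\begin{bmatrix}3I_2&0\end{bmatrix}.
$$

This is a ring of one-mode oscillators coupled in the rightward direction only. Here

$$
\mathcal A_z=(3z^{-1}-5)I_2,\qquad
\mathcal B_z=(3z^{-1}-1)\begin{bmatrix}I_2&0\end{bmatrix},
$$

so $\mathcal A_z$ is Hurwitz on $\mathbb U$. Direct substitution gives

$$
L_z=\big(3z^{-1}+3z-10+(3z^{-1}-1)(3z-1)\big)\Theta=0,
$$

$$
Q_p(z)=3z^{-1}(3z^{-1}-5)^p\begin{bmatrix}\Theta&0\end{bmatrix}.
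$$

Only the powers $z^{-1},\ldots,z^{-p-1}$ occur in $Q_p$. Hence, by (6),

$$
\langle Q_p\rangle_N=0\quad(0\le p\le N-2),\qquad
\langle Q_{N-1}\rangle_N=3^N\begin{bmatrix}\Theta&0\end{bmatrix}.
$$

The conditions of [1, Theorem 1] therefore hold for every $N\ge3$. By (22), so do the conditions (16)–(20) of [1, Theorem 2]. Nevertheless, (14) gives

$$
[x_k(t),y_k(t)^{\rm T}]=2i\,\frac{(3t)^N}{N!}\begin{bmatrix}\Theta&0\end{bmatrix}+O(t^{N+1}),
\tag{24}
$$

so (4) fails for every $N$.

The output of site $k$ fails to commute with the state of site $k+1$, and the drift carries this commutator around the ring back to site $k$. Extending the range of $p$ in (20) would not repair the statement. Indeed, $E_-=0$ and $A_{p,1}=0$ in this example, so (20) holds for all $p$.

## VI. Mean square performance with Toeplitz weights

Let $\mathbf E$ denote expectation in the product of an initial network state and the vacuum state of the fields. We assume that $x(0)$ has finite second moments for each $N$, as is implicit in [1]. Let the weights $\sigma_\ell\in\mathbb R^{n\times n}$ satisfy $\sigma_{-\ell}=\sigma_\ell^{\rm T}$ and $\sum_{\ell\in\mathbb Z}\|\sigma_\ell\|<\infty$, where $\|\cdot\|$ is the Frobenius norm. Put

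$$
\mathcal E_N(t):=\mathbf E\sum_{j,k=0}^{N-1}x_j(t)^{\rm T}\sigma_{j-k}x_k(t),\qquad
\Sigma_z:=\sum_{\ell\in\mathbb Z}z^{-\ell}\sigma_\ell.
$$

The next result is [1, Theorem 3]. It does not use the PR conditions.

**Theorem 3.** *Under these assumptions, let $\mathcal A_z$ be Hurwitz for every $z\in\mathbb U$. Then*

$$
\lim_{N\to\infty}\frac1N\lim_{t\to\infty}\mathcal E_N(t)
=\frac1{2\pi i}\oint_{\mathbb U}\operatorname{Tr}(\Sigma_zS_z)\,\frac{dz}z,
\tag{25}
$$

*where $S_z=S_z^*\succcurlyeq0$ is determined uniquely by*

$$
\mathcal A_zS_z+S_z\mathcal A_z^*+\mathcal B_z\Omega\mathcal B_z^*=0.
\tag{26}
$$

*Proof.* Since $\mathcal A_z$ is Hurwitz, (26) is a nonsingular linear system, and its coefficients are continuous in $z$. Its solution $S_z=\int_0^\infty e^{t\mathcal A_z}\mathcal B_z\Omega\mathcal B_z^*e^{t\mathcal A_z^*}dt\succcurlyeq0$ is therefore continuous on $\mathbb U$.

The last bracket in (9) has zero vacuum expectation, so $P:=\mathbf E(xx^{\rm T})$ satisfies

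$$
\dot P=\widehat{\mathcal A}P+P\widehat{\mathcal A}^{\rm T}+\widehat{\mathcal B}\widehat\Omega\widehat{\mathcal B}^{\rm T}.
$$

By (7) and (26), the matrix $\widehat{\mathcal A}$ is Hurwitz and $\widehat S$ is an equilibrium. Hence $P(t)\to\widehat S$.

Now $\mathbf E(x_j^{\rm T}\sigma_{j-k}x_k)=\operatorname{Tr}(\sigma_{k-j}P_{jk})$, and for $|\ell|<N$ there are $N-|\ell|$ pairs with $k-j=\ell$. Thus

$$
\frac1N\lim_{t\to\infty}\mathcal E_N(t)
=\sum_{|\ell|<N}\Big(1-\frac{|\ell|}N\Big)\big\langle\operatorname{Tr}(z^{-\ell}\sigma_\ell S_z)\big\rangle_N.
\tag{27}
$$

For fixed $\ell$, the average is a Riemann sum, so the $\ell$th term tends to $\frac1{2\pi i}\oint_{\mathbb U}\operatorname{Tr}(z^{-\ell}\sigma_\ell S_z)\,dz/z$. Both this term and the trace in the integrand are bounded in modulus by the summable sequence $\|\sigma_\ell\|\max_{z\in\mathbb U}\|S_z\|$. Dominated convergence gives (25). ∎

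## VII. Two-dimensional lattice of linear quantum stochastic systems

On the periodic $N\times N$ lattice of [1], each axis $\alpha=1,2$ has its own matrices $C_\pm^{(\alpha)},D_\pm^{(\alpha)},E_\pm^{(\alpha)}$. For $z=(z_1,z_2)$, the first function in (5) becomes

$$
\mathcal A_z=A+\sum_{\alpha=1}^2\big(z_\alpha^{-1}E_+^{(\alpha)}C_+^{(\alpha)}+z_\alpha E_-^{(\alpha)}C_-^{(\alpha)}\big),
$$

and $\mathcal B_z$ is given by the same formula with $B,D$ in place of $A,C$. With $z^j:=z_1^{j_1}z_2^{j_2}$, averages over $\mathbb U_N^2$ and the factor $N^{-1}$ in $V$, equations (7)–(11) are unchanged.

Theorem 1 therefore holds on $\mathbb U_N^2$, with the range $p<nN^2$. Theorem 3 holds when $\mathcal A_z$ is Hurwitz on $\mathbb U^2$ and the weights are absolutely summable over $\mathbb Z^2$. The cost is then divided by $N^2$, and the integral is the mean over the torus. In the proof, the factor $1-|\ell|/N$ in (27) becomes $(1-|\ell_1|/N)(1-|\ell_2|/N)$. No two-dimensional analogue of Theorem 2 is claimed.

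## References

[1] I. G. Vladimirov and I. R. Petersen, Physical realizability and mean square performance of translation invariant networks of interacting linear quantum stochastic systems, *Proc. 21st Int. Symp. on Mathematical Theory of Networks and Systems*, Groningen, 2014, pp. 1881–1888; arXiv:1401.3717. All statements about this paper refer to the arXiv version.

[2] R. L. Hudson and K. R. Parthasarathy, Quantum Ito's formula and stochastic evolutions, *Commun. Math. Phys.*, vol. 93, 1984, pp. 301–323.

[3] M. R. James, H. I. Nurdin and I. R. Petersen, $H^\infty$ control of linear quantum stochastic systems, *IEEE Trans. Automat. Control*, vol. 53, no. 8, 2008, pp. 1787–1803.

[4] R. W. Brockett and J. L. Willems, Discretized partial differential equations: examples of control systems defined on modules, *Automatica*, vol. 10, 1974, pp. 507–515.

[5] A. Kh. Sichani, I. G. Vladimirov and I. R. Petersen, Covariance dynamics and entanglement in translation invariant linear quantum stochastic networks, arXiv:1505.02286, 2015.

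[6] A. Kh. Sichani, I. G. Vladimirov and I. R. Petersen, Decentralized coherent quantum control design for translation invariant linear quantum stochastic networks with direct coupling, arXiv:1509.02228, 2015.

[7] I. G. Vladimirov and I. R. Petersen, Infinite-horizon risk-sensitive performance criteria for translation invariant networks of linear quantum stochastic systems, arXiv:2202.02261, 2022.
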